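# Exact Overflow Error of FastTwoSum in P3109: A Proof by Cutting One Operand

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Park, Lim, and Nagarakatte verified in Lean that `FastTwoSum` recovers the exact error of a saturated addition. Their theorem applies to finite operands $a,b$ of any signed P3109 format whose exponents satisfy $e_a\ge e_b$, under all rounding modes. The earlier written arguments we know for such results justify the algorithm's two subtractions separately.

This paper justifies both with one observation. Saturation cuts $b$ into two pieces on the grid of $b$, and these pieces are the results of the two subtractions. The proof uses only the definitions, and it also covers unsigned formats and every radix. For signed binary formats, we add short proofs of the companion results on sums that stay in range. These include the exact inputs for which a bound on `ExtractScalar` fails at one bit of precision.

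## 1 Introduction

The draft IEEE P3109 standard describes small binary floating-point formats for machine learning [5]. Their precision can be a single bit, and their operations can *saturate*: a result beyond the largest finite magnitude $M$ is replaced by $\pm M$. Both features lie outside the assumptions of most rounding-error analyses.

Chang et al. [3] formalize this arithmetic in the `FLoPS` library and use it to study Dekker's `FastTwoSum` [4]. Their main theorem, *Exact Overflow Error Computation*, concerns signed formats and operands with $e_a\ge e_b$. It says that if $a+b$ saturates to $s=\pm M$, the algorithm returns exactly $a+b-s$. The proof is in their Lean development and is not printed.

The shortest written route to this theorem that we know has two parts. A lemma of Park et al. [8, Lemma 4] shows that the overflow error is representable. A separate exactness theorem, such as [7, Lemma 2] or Sterbenz's lemma [11], is then needed for $s-a$.

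**Cutting one operand.** We remove the second part and shorten the first. When $a\le M<a+b$, the identity

$$b=(M-a)+(a+b-M)$$

writes $b$ as a sum of two nonnegative multiples of its unit in the last place. Neither exceeds $b$, so both are representable. Section 3.1 gives this argument in full. It has no case analysis, no rounding-error estimate, and no condition on the precision.

**Companion results.** The rest of the paper is not needed for the main theorem. Section 3.2 treats sums in range for signed formats, under the same hypothesis on the operands. One inequality serves every precision $P\ge1$, whereas the overflow analysis in [3] has separate proofs for $P=1$, $P=2$, and $P\ge3$. Section 4 applies this to `ExtractScalar`. Our proofs are not mechanized, and we do not revisit the bit-level Lean model of [3].

## 2 Background

**Finite values.** A signed P3109 format has a precision $P\ge1$, a minimum exponent $\texttt{emin}$, and a largest finite value $M$. For a real $x$, define the canonical exponent and the unit in the last place by

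$$e_x=\max(\lfloor\log_2|x|\rfloor,\ \texttt{emin}),\qquad \operatorname{ulp}(x)=2^{e_x-P+1},$$

with $e_0=\texttt{emin}$. Put $\omega=\operatorname{ulp}(0)$. Then $\operatorname{ulp}(x)$ is the least power of two $h\ge\omega$ with $|x|<2^Ph$. In particular,

$$|x|\le|y|\quad\Longrightarrow\quad \operatorname{ulp}(x)\text{ divides }\operatorname{ulp}(y), \tag{1}$$

where "$h$ divides $x$" means $x\in h\mathbb Z$. The finite values are the numbers in range whose significand $x/\operatorname{ulp}(x)$ is an integer:

$$F=\{x\in[-M,M]:\ \operatorname{ulp}(x)\text{ divides }x\}. \tag{2}$$

Reserving the top encodings for special values only changes $M$. We assume nothing about $M$ except $0<M\in F$.

**Projection.** An operation computes its real result $r$ and then *projects* it in two steps.

1. *Rounding* replaces $r$ by $\lfloor r/G\rfloor G$ or $\lceil r/G\rceil G$, where $G=\operatorname{ulp}(r)$. The rounding mode makes the choice, possibly at random.
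2. *Saturation* keeps a value in $[-M,M]$. It sends a value above $M$ to $M$ or $+\infty$, and a value below $-M$ to $-M$ or $-\infty$.

Thus every projection fixes the elements of $F$ and never reverses a sign. The main theorem needs nothing else about projections.

**Rounding in range.** Sections 3.2 and 4 use a little more. If $|r|\le M$, then $G$ divides $M$ by (1) and (2). Both candidates therefore lie in $[-M,M]$, and saturation does nothing. The function $\operatorname{ulp}$ equals $G$ strictly between the candidates, so no element of $F$ lies there. Either candidate is called a *faithful rounding* of $r$, and a nearer one is at least as close to $r$ as every element of $F$.

The mode RNE takes the nearer candidate. It breaks ties toward the even significand if $P>1$, and toward the even exponent if $P=1$ and both candidates are nonzero.

## 3 Analysis of FastTwoSum for P3109

We use the formulation of [3], in which each operation has its own rounding and saturation modes.

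**Definition 1 (FastTwoSum).** For $a,b\in F$ and any three projections, compute

$$s=\operatorname{Project}_1(a+b),\qquad z=\operatorname{Project}_2(s-a),\qquad t=\operatorname{Project}_3(b-z).$$

When $s$ is finite, write $\delta=a+b-s$.

The usual hypothesis $e_a\ge e_b$ implies that $\operatorname{ulp}(b)$ divides $a$. As in [7, 12], we need only this weaker condition.

### 3.1 Saturated Sums

We first record that the grid of a finite value is representable all the way down to zero.

**Lemma 2 (Bounded Multiples).** *If $b\in F$, $x\in\operatorname{ulp}(b)\mathbb Z$, and $|x|\le|b|$, then $x\in F$.*

*Proof.* By (1), $\operatorname{ulp}(x)$ divides $\operatorname{ulp}(b)$, which divides $x$. Also $|x|\le M$. ∎

**Theorem 3 (Exact Overflow Error).** *Let $a,b$ be finite values of a signed format with $e_a\ge e_b$, or more generally with $a\in\operatorname{ulp}(b)\mathbb Z$. If $|a+b|>M$ and $|s|=M$, then $z=s-a$ and $t=a+b-s$, for all rounding and saturation modes.*

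*Proof.* Projections fix $F$, so it suffices to show that $s-a$ and $a+b-s$ lie in $F$. This claim is unchanged by negating $a$, $b$, and $s$, so assume $a+b>M$ and hence $s=M$. Since $a\le M<a+b$, both terms on the right of

$$b=(M-a)+(a+b-M)$$

are nonnegative, and so both are at most $b$. Both are multiples of $\operatorname{ulp}(b)$, because $a$ and $b$ are, and so is $M$ by (1). Lemma 2 puts both in $F$. ∎

This proves the main theorem of [3] at full strength. The argument never mentions $P$ or the radix, and both pieces are nonnegative when $a+b>M$. It therefore applies in two further settings.

**Corollary 4 (Unsigned Formats and Other Radices).** *Theorem 3 also holds for unsigned formats, where $[0,M]$ replaces $[-M,M]$ in (2). The signed and unsigned versions both hold with any integer radix $\beta\ge2$ in place of $2$.*

*Proof.* Property (1) holds for powers of $\beta$. In an unsigned format $a+b\ge0$, so no negation is needed, and Lemma 2 is applied only to nonnegative numbers. ∎

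The corollary shows that the saturated case is easier than the general round-to-nearest theorem, which is false in radix 10. With two decimal digits, enough range, and $a=b=99$, round-to-nearest gives $s=200$, $z=100$, and $t=-1$, although $\delta=-2$.

Some condition on the operands is necessary in Theorem 3. The 4-bit signed format with $P=1$ and infinities has the positive finite values $\frac18,\frac14,\frac12,1,2,4$. For $a=1$, $b=4$, and $s=4$, we get $z\in\{2,4\}$ and $t\in\{2,0\}$, while $\delta=1$.

### 3.2 Sums in Range

For a sum in range, rounding can carry $s$ past $a+b$, so $|s-a|$ can exceed $|b|$. In radix 2, the excess is too small to spoil representability. The next theorem contains the *Exact Intermediate Step*, *Faithful Error Computation*, and *Exact Error Computation* results of [3].

**Theorem 5 (Error of a Sum in Range).** *Let $a,b$ be finite values of a signed binary format with $a\in\operatorname{ulp}(b)\mathbb Z$ and $|a+b|\le M$. Then $z=s-a\in F$, and $t$ is a faithful rounding of $\delta$. If the first operation rounds to nearest, with any tie rule, then $t=\delta$.*

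*Proof.* Put $r=a+b$, $q=\operatorname{ulp}(b)$, and $G=\operatorname{ulp}(r)$. If $r\in F$, then $s=r$, $z=b$, and $t=0$. Assume $r\notin F$. Since $q$ divides $r$, Lemma 2 gives

$$|b|<|r|. \tag{3}$$

Hence $a=r-b$ has the sign of $r$. As $s$ cannot have the opposite sign, $|s-a|\le M$.

Let $g=\max(\operatorname{ulp}(a),q)$ and $h=\min(g,G)$. Since $g$ divides $a$ and $G$ divides $s$, the number $h$ divides $s-a$. By (3), $q\le h$. From $|r|\le|a|+|b|<2^P\cdot2g$ we get $G\le2g$, and so $G\le2h$. Therefore

$$|s-a|\le|b|+|s-r|<(2^P-1)q+G\le(2^P+1)h.$$

It follows that $|s-a|\le2^Ph$. If this inequality is strict, $\operatorname{ulp}(s-a)$ divides $h$. Otherwise $\operatorname{ulp}(s-a)=2h$, which divides $2^Ph$. In both cases $s-a\in F$.

Consequently $z=s-a$ and $t=\operatorname{Project}_3(\delta)$. This is a faithful rounding because $|\delta|<G\le M$. Finally, $q$ divides $r$ and $s$, so it divides $\delta$. Under round-to-nearest, $|\delta|\le|r-a|=|b|$ because $a\in F$. Lemma 2 then gives $\delta\in F$, so $t=\delta$. ∎

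Together, Theorems 3 and 5 cover every run in which $s$ is finite.

**Corollary 6 (No Intermediate Overflow).** *In a signed binary format, let $a,b\in F$ with $a\in\operatorname{ulp}(b)\mathbb Z$. If $s$ is finite, then $s-a\in F$, so the second operation does not overflow.*

*Proof.* Let $r=a+b$ and $G=\operatorname{ulp}(r)$. Theorem 5 applies if $|r|\le M$. Otherwise, either $G=\operatorname{ulp}(M)$ divides $M$, or $M<2^{P-1}G\le|r|$. So a multiple of $G$ lies in $[M,|r|]$, and rounding leaves a magnitude of at least $M$. A finite $s$ thus has $|s|=M$, and Theorem 3 applies. ∎

The *Overflow Immunity* theorem of [3] is printed without the hypothesis $e_a\ge e_b$. We read it as a standing assumption there, because the statement fails without a condition on the operands. In the 4-bit format above, take $a=-1$ and $b=4$. Rounding up gives $s=4$, and $s-a=5>M$.

## 4 Analysis of ExtractScalar

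`ExtractScalar` [9] splits a number by running `FastTwoSum` against a power of two. Chang et al. prove four properties of the split for $P>1$ and observe that the last can fail for $P=1$. We treat all precisions together and list the failures.

**Definition 7 (ExtractScalar).** For $\sigma,x\in F$, run Definition 1 with $a=\sigma$ and $b=x$, using RNE in all three operations. Return $x_h=z$ and $x_\ell=t$.

**Theorem 8 (Properties of the Split).** *In a signed binary format, let $\sigma=2^i\in F$ and $x\in F$, where $i\in\mathbb Z$. Suppose $|\sigma+x|\le M$ and $|x|\le2^{-j}\sigma$ for an integer $j\ge0$. Then*

$$\text{(a) } x=x_h+x_\ell,\qquad \text{(b) } |x_\ell|\le2^{-P}\sigma,\qquad \text{(c) } x_h\in2^{-P}\sigma\mathbb Z.$$

*The further bound* (d) $|x_h|\le2^{-j}\sigma$ *fails exactly when $P=1$, $i$ is odd, and $(x,j)$ is $(\sigma/2,1)$ or $(-\sigma/4,2)$.*

*Proof.* Put $r=\sigma+x$, $\varepsilon=2^{-P}\sigma$, and $\tau=2^{-j}\sigma$. Since $|x|\le\sigma$, Theorem 5 gives $x_h=s-\sigma$ and $x_\ell=r-s$. This proves (a).

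Suppose $r\in F$. Then $x_h=x$ and $x_\ell=0$, so (b) and (d) hold. As $\sigma=r-x$, one of $r,x$ has magnitude at least $\sigma/2$, and hence is a multiple of $\varepsilon$. Since $\varepsilon$ divides $\sigma$, it divides both, which proves (c). The listed exceptions do not occur here, because $3\sigma/2$ and $3\sigma/4$ are not in $F$ when $P=1$.

Suppose $r\notin F$, and let $G=\operatorname{ulp}(r)$. By (3), $r>|x|$, so $r>\sigma/2$. Also $r<2\sigma$, because every power of two in $[\omega,M]$ belongs to $F$. Since $\omega$ divides $r$ and $G$ does not, $G>\omega$. Hence $G=\varepsilon$ if $x<0$, and $G=2\varepsilon$ if $x>0$. In either case $G$ divides $\sigma$, so $x_h$ is a multiple of $G$ nearest to $x$. This proves (b) and (c).

If $\tau\ge G$, then $\pm\tau$ are multiples of $G$ enclosing $x$, and (d) follows. Otherwise $|x|\le\tau\le G/2$. Then (d) fails exactly when $x_h\ne0$, that is, when $|x|=\tau=G/2$ and $\sigma$ loses the resulting tie.

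For $P>1$, the significand of $\sigma$ is $2^{P-1}$, since $2\varepsilon\ge G>\omega$. This is even, so $\sigma$ wins. For $P=1$, the condition $|x|=\tau=G/2$ gives the two listed pairs, and $\sigma$ loses exactly when $i$ is odd. ∎

## 5 Related Work

The P3109 statements reproved here are due to Chang et al. [3]. Beyond their statements, we weaken the operand hypothesis, cover unsigned formats and other radices in the saturated case, and give the full list of exceptions in Theorem 8. Our comparisons are with written proofs; we have not examined their Lean scripts.

Closest to Theorem 3 is the work of Park et al. [8, Lemma 4 and Theorem 3], stated for round-to-odd with $P\ge2$. They order the operands by magnitude and place the larger one in the top binade. They then show that $\delta$ lies on the grid of the smaller operand and is bounded by that operand. We use this last idea, which is also the classical argument for round-to-nearest errors (see, e.g., [10]). For $s-a$, they invoke a general lemma of Jeannerod and Zimmermann [7, Lemma 2]. Our simplification is to see $s-a$ as the complementary piece of $b$. This makes the general lemma, the ordering by magnitude, and the location of the binade unnecessary.

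The phenomenon also has an older source. As Gao and Baidoo [6] explain in their detailed treatment, Dekker's number system [4] clips on overflow. His binary round-to-nearest theorem therefore includes saturated sums when $M$ has the all-ones significand. That route passes through the whole `FastTwoSum` theorem, which depends on the radix.

For sums in range, Boldo et al. [1, Lemma 2.5 and Theorem 5.1] establish exactness of $s-a$ under faithful rounding and the absence of intermediate overflow. The divisibility hypothesis appears in [7] and in Yang et al. [12]. The estimate in Theorem 5 is a form of Dekker's significand estimate, with his exponent cases merged by the choice of $h$. Description (2) follows the generic formats of Flocq [2]. The properties of `ExtractScalar` originate with Rump et al. [9, Lemma 3.3].

## 6 Conclusion

When $a+b$ saturates and $\operatorname{ulp}(b)$ divides $a$, the two subtractions of `FastTwoSum` cut $b$ into two pieces on its own grid. This proves the exact overflow error theorem for signed and unsigned formats of any precision and radix. For signed binary formats, one further inequality handles sums in range. In that analysis, one-bit precision needs separate attention only in the tie-breaking step of `ExtractScalar`.

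## References

1. S. Boldo, S. Graillat, and J.-M. Muller. On the robustness of the 2Sum and Fast2Sum algorithms. *ACM Trans. Math. Softw.* 44(1), 2017.
2. S. Boldo and G. Melquiond. Flocq: A unified library for proving floating-point algorithms in Coq. *ARITH*, 2011.
3. T.-C. Chang, S. Park, J. Lim, and S. Nagarakatte. FLoPS: Semantics, operations, and properties of P3109 floating-point representations in Lean. arXiv:2602.15965, 2026.
4. T. J. Dekker. A floating-point technique for extending the available precision. *Numer. Math.* 18:224–242, 1971.
5. A. Fitzgibbon, C. M. Wintersteiger, and J. Sarnoff. Novel aspects of IEEE SA P3109 arithmetic formats for machine learning. arXiv:2606.04028, 2026.
6. L. Gao and F. Baidoo. Dekker's floating point number system and compensated summation algorithms. arXiv:2602.19452, 2026.
7. C.-P. Jeannerod and P. Zimmermann. FastTwoSum revisited. *ARITH*, 2025.
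8. S. Park, J. P. Lim, and S. Nagarakatte. Odd but error-free FastTwoSum: More general conditions for FastTwoSum as an error-free transformation for faithful rounding modes. arXiv:2601.17198, 2026.
9. S. M. Rump, T. Ogita, and S. Oishi. Accurate floating-point summation, part I: Faithful rounding. *SIAM J. Sci. Comput.* 31(1):189–224, 2008.
10. J. R. Shewchuk. Adaptive precision floating-point arithmetic and fast robust geometric predicates. *Discrete Comput. Geom.* 18:305–363, 1997.
11. P. H. Sterbenz. *Floating-Point Computation*. Prentice-Hall, 1974.
12. Y. Yang, X. Lyu, S. He, X. Lu, J. Qi, and Z. Li. On the robustness of double-word addition algorithms. arXiv:2404.05948, 2024.
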